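\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sconv}{sconv}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{How One Inequality Controls Lasso Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of the theorem of Hebiri and Lederer on Lasso tuning parameters for correlated designs. First, we show that its two assertions, one in probability and one in expectation, are instances of a single bound on a conditional mean. This bound takes one application of Jensen's Inequality and gives the original constants. Second, we show that the same computation yields a short, self-contained proof of their prediction bound for highly correlated designs.
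\end{abstract}

\section{Introduction}

The penalty of the Lasso has to dominate the noise that the columns of the design matrix pick up. Correlated columns pick up much the same noise, so that a smaller penalty suffices. Hebiri and Lederer \cite{HL13} made this precise for arbitrary designs, and we ask here how little is needed to prove their result.\\

We begin with the setting. The observations are
\[
Y=X\beta_0+\sigma\epsilon,
\]
with an unknown {\it regression vector} $\beta_0\in\mr^p$, a {\it noise level} $\sigma>0$, and a standard normal {\it noise vector} $\epsilon\in\mr^n$. The {\it design matrix} $X\in\mr^{n\times p}$ is fixed, and its columns $X^{(1)},\dots,X^{(p)}$ have Euclidean length $\sqrt n$. Given a {\it tuning parameter} $\lambda>0$, the Lasso \cite{Tib96} is any
\[
\hat\beta\in\argmin_{\beta\in\mr^p}\left\{\|Y-X\beta\|_2^2+\lambda\|\beta\|_1\right\}.
\]
Its prediction error is governed by the {\it stochastic term}
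\[
Z:=\sup_{\beta\neq0}\frac{2\sigma|\epsilon^TX\beta|}{\|\beta\|_1}
=\max_{\|\beta\|_1\le1}2\sigma\epsilon^TX\beta .
\]

The main theorem of \cite{HL13}, Theorem~3.2 there, bounds the quantiles and the mean of $Z$ in terms of two correlation factors. The two bounds are proved separately and with different tools. A second result, Theorem~3.1 there, concerns highly correlated designs and is assembled from results in \cite{vdGL13}. Later contributions include a computable measure of correlations \cite{DHL17} and bootstrap estimates of the quantiles of $Z$ \cite{LV21}.\\

In this paper, we bound the average of $Z$ over an arbitrary event. Averaging over the event that $Z$ is too large gives the quantile bound, and averaging over the whole sample space gives the mean bound. Conditioning in this way is a known device \cite[Chapter~2]{Mas07}. Our contribution is to show that it reduces the main theorem, with both correlation factors and both constants, to one computation. As a complement, we derive the second result from this computation too.\\

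The paper is arranged as follows: we review the existing arguments, state the conditional inequality and its consequences, and end with a discussion. The Appendix contains the proofs, which rely on none of the cited results.

\section{Known Arguments for Lasso Prediction}
\label{sec:known}

We recall why the stochastic term matters and how it has been handled so far. General background can be found in \cite{BvdG11}.\\

{\it The deterministic step} is standard. Write $\Delta:=\hat\beta-\beta_0$. Comparing the Lasso criterion at $\hat\beta$ and at $\beta_0$ gives
\begin{equation}\label{eq:basic}
\|X\Delta\|_2^2\le 2\sigma\epsilon^TX\Delta+\lambda\|\beta_0\|_1-\lambda\|\hat\beta\|_1 .
\end{equation}
Whenever $2\sigma\epsilon^TX\Delta\le\lambda\|\Delta\|_1$, and in particular on $\mathcal T:=\{Z\le\lambda\}$, the triangle inequality turns this into the slow rate bound
\begin{equation}\label{eq:slow}
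\|X\Delta\|_2^2\le2\lambda\|\beta_0\|_1 .
\end{equation}

{\it The stochastic step} in \cite{HL13} starts by rewriting $X\beta$ in a smaller dictionary and tracking the $\ell_1$ norm of the new coefficients. It then splits in two. The mean is handled by a maximal inequality for Orlicz norms (cf.\ \cite[Lemma~3]{vdGL11}) and the exact Orlicz norm of a normal variable, which produces a constant $8/3$. The quantiles are handled by a union bound, a normal tail estimate, and a limit argument for the infimum over dictionaries.

The shortest alternative that we know of uses the textbook bounds for maxima over finite sets and polytopes (see \cite[Theorem~1.14]{RH23} and the text following it). This avoids the new coefficients and the Orlicz norms. However, there are still two arguments, Jensen's Inequality for the mean and a union bound over tail estimates for the quantiles, and the infimum still has to be passed through a probability.

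\section{The Lasso and Conditioning}

We now state the one probabilistic inequality that we need. We apply it first to arbitrary designs and then to highly correlated designs.

\subsection{A Conditional Maximal Inequality}

For an event $B$ of positive probability, let $\me_B[U]:=\me[U1_B]/\mpr(B)$ denote the average of a random variable $U$ over $B$. The following lemma is the Gaussian case of the conditional form \cite[Chapter~2]{Mas07} of an argument of Pisier \cite{Pis83}. We include its one-line proof in the Appendix.

\begin{lemma}\label{lem}
Let $m\ge2$, $r>0$, and $\kappa\in(0,1]$. Let $V\subset\mr^n$ be a nonempty set of at most $m$ vectors of length at most $r$. Then, for every event $B$ with $\mpr(B)\ge\kappa$,
\[
\me_B\Big[\max_{v\in V}\epsilon^Tv\Big]\le r\sqrt{2\log(m/\kappa)} .
\]
\end{lemma}

\noindent The event $B$ may depend on $\epsilon$ in any way. This freedom is what we exploit.

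\subsection{Arbitrary Designs}

\paragraph{The Correlation Factors}
The definitions are those of \cite{HL13}. We write $\sconv$ for the convex hull of a set of vectors and their negatives. For $x\ge0$, let $K(x)$ be the smallest $l$ for which there are $x^{(1)},\dots,x^{(l)}\in\mr^n$ of length $\sqrt n$ with
\begin{equation}\label{eq:K}
X^{(1)},\dots,X^{(p)}\in(1+x)\sconv\{x^{(1)},\dots,x^{(l)}\}.
\end{equation}
Thus $1\le K(x)\le p$. For $\kappa\in(0,1]$, the {\it correlation factors} are
\[
K_\kappa:=\inf_{x\ge0}(1+x)\sqrt{\frac{\log(2K(x)/\kappa)}{\log(2p/\kappa)}},
\qquad
F:=\inf_{x\ge0}(1+x)\sqrt{\frac{\log(1+K(x))}{\log(1+p)}} .
\]

\paragraph{One Bound for the Stochastic Term}
Assertions (i) and (ii) below make up the main theorem of \cite{HL13}. (For $\kappa>1$, there is nothing to prove.)

\begin{theorem}\label{thm:main}
Let $\kappa\in(0,1]$ and $\lambda_\kappa:=2\sigma K_\kappa\sqrt{2n\log(2p/\kappa)}$. Then,
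\begin{equation}\label{eq:main}
\me_B[Z]\le\lambda_\kappa\qquad\text{for every event $B$ with $\mpr(B)\ge\kappa$.}
\end{equation}
In particular,
\begin{enumerate}
\item[(i)] $\mpr(\mathcal T)\ge1-\kappa$ for all $\lambda\ge\lambda_\kappa$;
\item[(ii)] for all $M\ge0$,
\[
\me\left[\sup_{\|\beta\|_1\le M}\sigma|\epsilon^TX\beta|\right]
\le F\sigma\sqrt{\frac{8n\log(1+p)}{3}}\,M .
\]
\end{enumerate}
\end{theorem}

\noindent Inequality~\eqref{eq:main} is convenient because its left side is a number that does not depend on $x$. The infimum over $x$ can therefore be taken before any tail probability appears. Combining (i) with \eqref{eq:slow}, we also recover \cite[Corollary~3.1]{HL13}:

\begin{corollary}
If $\lambda\ge\lambda_\kappa$, then
$\mpr\big(\|X(\hat\beta-\beta_0)\|_2^2\le2\lambda\|\beta_0\|_1\big)\ge1-\kappa$.
\end{corollary}

\begin{remark}[One Factor Suffices]
The proof bounds the left side of (ii) by $K_1\sigma\sqrt{2n\log(2p)}\,M$ and shows that this never exceeds the right side. Hence, the factor $F$ and the constant $8/3$ need no probabilistic argument of their own.
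\end{remark}

\subsection{Highly Correlated Designs}

This part is a complement and is not used for Theorem~\ref{thm:main}. Let $N(\delta)$ be the least number of Euclidean balls of radius $\sqrt n\,\delta$ that cover $\sconv\{X^{(1)},\dots,X^{(p)}\}$. Following \cite{vdGL13,HL13}, we call the design highly correlated if, for some $0<\alpha<1$ and $A>0$,
\begin{equation}\label{eq:entropy}
\log(1+N(\delta))\le(A/\delta)^{2\alpha}\qquad\text{for all }0<\delta\le1 .
\end{equation}
The next statement is \cite[Theorem~3.1]{HL13}, with an explicit value for the constant $C(\alpha,A)$ that is left unspecified there. The condition $\beta_0\ne0$ only ensures that $\lambda$ is defined.

\begin{theorem}\label{thm:high}
Assume \eqref{eq:entropy}, and let $\kappa\in(0,1]$ and $\beta_0\neq0$. Set $c:=4^{-1/(1-\alpha)}$, $C(\alpha,A):=4+4(A/c)^\alpha$, $L:=C(\alpha,A)\sqrt{\log(2/\kappa)}$, and
\[
\lambda:=\big(2\sigma Ln^{\alpha/2}\big)^{\frac2{1+\alpha}}\|\beta_0\|_1^{\frac{\alpha-1}{1+\alpha}} .
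\]
Then, with probability at least $1-\kappa$,
\[
\|X(\hat\beta-\beta_0)\|_2^2\le\frac{21}2\big(\sigma Ln^{\alpha/2}\big)^{\frac2{1+\alpha}}\|\beta_0\|_1^{\frac{2\alpha}{1+\alpha}} .
\]
\end{theorem}

\noindent The earlier derivation passes through a weighted deviation inequality for empirical processes \cite[Corollary~14.6]{BvdG11} and a general oracle inequality \cite[Theorem~4.1]{vdGL13}. We need neither of these more general results. Instead, we apply Lemma~\ref{lem} to a net and observe that the remainder is a smaller copy of the quantity to be bounded.

The ingredients of this argument have precedents. Absorbing the remainder is familiar from net bounds for operator norms \cite[Section~4.4]{Ver18}, and unrolling our recursion would give Dudley's chaining. Entropy bounds for averages over events appear in \cite[Chapter~11]{LT91} and \cite{Mas07}. Localizing at a single radius is common for convex least squares problems, see for example \cite{Cha14,Bel17}.

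\section{Discussion}

The original proof of Theorem~\ref{thm:main} is already elementary, and we keep its geometric idea of enclosing the columns in a polytope with few vertices. The saving lies in the probabilistic part, where one computation replaces two separate arguments: no Orlicz norm, no tail estimate, and no limit of events remains. The conclusion \eqref{eq:main} is also somewhat stronger than (i), since it shows that $\lambda_\kappa$ bounds even the average of $Z$ over its worst outcomes of total probability $\kappa$. Finally, normality enters only through $\me[e^{\epsilon^Tv}]\le e^{\|v\|_2^2/2}$ for $v\in\mr^n$. All results therefore hold with the same constants for any noise with this property, even if its coordinates are dependent.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem}]
By scaling, we may take $r=1$. Set $t:=\sqrt{2\log(m/\kappa)}>0$. Jensen's Inequality and the bound $\me_B[U]\le\me[U]/\kappa$ for $U\ge0$ give
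\[
\exp\Big(t\,\me_B\Big[\max_{v\in V}\epsilon^Tv\Big]\Big)
\le\me_B\Big[\sum_{v\in V}e^{t\epsilon^Tv}\Big]
\le\frac m\kappa\,e^{t^2/2}=e^{t^2}.
\]
Take logarithms and divide by $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\ge0$, choose $K(x)$ vectors as in \eqref{eq:K}, and let $V$ consist of the vectors $\pm(1+x)x^{(j)}$. The convex hull of $V$ contains the columns of $X$ and their negatives, hence every $X\beta$ with $\|\beta\|_1\le1$. Thus $Z\le2\sigma\max_{v\in V}\epsilon^Tv$, and Lemma~\ref{lem} gives
\begin{equation}\label{eq:x}
\me_B[Z]\le2\sigma(1+x)\sqrt{2n\log(2K(x)/\kappa)} .
\end{equation}
The infimum of the right side over $x$ is $\lambda_\kappa$, which proves \eqref{eq:main}.

If $B=\{Z>\lambda_\kappa\}$ had probability at least $\kappa$, we would obtain $\lambda_\kappa<\me_B[Z]\le\lambda_\kappa$. This proves (i).

The left side of (ii) equals $M\me[Z]/2$. In \eqref{eq:x}, let $B$ be the whole sample space and $\kappa=1$. For $k=K(x)$, we have $2\log(2k)\le\frac83\log(1+k)$, because
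\[
(1+k)^4-(2k)^3=(k-1)^4+8k>0 .
\]
The infimum over $x$ now gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We first bound a local version of the stochastic term and then insert the result in \eqref{eq:basic}. The set $\mathcal F:=\{X\beta/\sqrt n:\|\beta\|_1\le1\}$ is compact, convex, symmetric, and contained in the unit ball. For $r>0$, define
\[
\mathcal F_r:=\{f\in\mathcal F:\|f\|_2\le r\},\qquad W(r):=\max_{f\in\mathcal F_r}\epsilon^Tf\ge0 .
\]
Fix an event $B$ with $\mpr(B)\ge\kappa$, and set $S:=\sup_{r>0}r^{\alpha-1}\me_B[W(r)]$. Since $W(r)=W(1)$ for $r\ge1$, the supremum can be restricted to $r\le1$. It is then finite, since $W(r)\le r\|\epsilon\|_2$.

Let $r\le1$. Cover $\mathcal F$ by $N(cr)$ balls of radius $cr$, and form $V$ by picking a point of $\mathcal F_r$ from each ball that meets $\mathcal F_r$. Every $f\in\mathcal F_r$ is within $2cr$ of some $v\in V$, and then $(f-v)/2\in\mathcal F_{cr}$ by symmetry and convexity. Consequently,
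\[
W(r)\le\max_{v\in V}\epsilon^Tv+2W(cr).
\]
Lemma~\ref{lem} with $m=1+N(cr)$ and Assumption~\eqref{eq:entropy} yield
\[
r^{\alpha-1}\me_B[W(r)]
\le\sqrt{2(A/c)^{2\alpha}+2r^{2\alpha}\log(1/\kappa)}+2c^{1-\alpha}S
\le\frac L2+\frac S2,
\]
where the last step uses $r\le1$, $\log(2/\kappa)\ge1/2$, and $c^{1-\alpha}=1/4$. Hence $S\le L$, that is, $\me_B[W(r)]\le Lr^{1-\alpha}$ for all $r>0$ and all $B$ with $\mpr(B)\ge\kappa$. As in the previous proof, the event $\{W(r)>Lr^{1-\alpha}\}$ therefore has probability less than $\kappa$ for each fixed $r>0$.

Next, write $R:=\|\beta_0\|_1$ and $D:=\|X\Delta\|_2$, and choose $r:=\sqrt{\lambda/(nR)}$. The definition of $\lambda$ gives $2\sigma\sqrt n\,Lr^{1-\alpha}=\lambda$, so that $2\sigma\sqrt n\,W(r)\le\lambda$ with probability at least $1-\kappa$. We work on this event and may assume $\Delta\ne0$. With $u:=\max\{\|\Delta\|_1,D/(r\sqrt n)\}$, the vector $X\Delta/(u\sqrt n)$ lies in $\mathcal F_r$. Thus,
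\[
2\sigma\epsilon^TX\Delta\le\lambda u=\max\big\{\lambda\|\Delta\|_1,\ D\sqrt{\lambda R}\big\}.
\]
If the first term is the larger one, \eqref{eq:slow} gives $D^2\le2\lambda R$. Otherwise, \eqref{eq:basic} gives $D^2\le D\sqrt{\lambda R}+\lambda R$, that is, $D\le\frac{1+\sqrt5}2\sqrt{\lambda R}$. In both cases,
\[
D^2\le\frac{3+\sqrt5}2\,\lambda R\le\frac{21}8\,\lambda R
=\frac{21}8\,2^{\frac2{1+\alpha}}\big(\sigma Ln^{\alpha/2}\big)^{\frac2{1+\alpha}}R^{\frac{2\alpha}{1+\alpha}},
\]
and the claim follows from $2^{2/(1+\alpha)}\le4$.
\end{proof}

\end{document}
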